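\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\Lens}{\mathrm{Lens}}
\newcommand{\ELens}{\mathcal{E}\mathrm{Lens}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\calls}{\mathrm{calls}}
\newcommand{\tru}{\mathsf{tt}}
\newcommand{\fls}{\mathsf{ff}}
\newcommand{\cond}{\mathsf{if}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Note}

\title{Dialectica and Order:\\ Cartesian closed lenses over varieties of monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the simply typed $\lambda$-calculus, Dialectica is a functor into lenses
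between trivial bundles, whose backward maps return multisets. We ask what can
replace the multisets, working over sets and requiring the lenses to form a
Cartesian closed category. For the free monoids of a variety of monoids we give
the complete answer. With trivial bundles, exactly the commutative varieties
work. With arbitrary bundles, exactly one more does: the variety of all
monoids. That case yields a Dialectica interpretation which validates
$\beta\eta$ and lists the stacks of a call-by-name machine in the order in which
the machine meets them. We also prove that, for pointed algebraic theories with
a Dedekind-finite monoid of unary operations, Cartesian closure with trivial
bundles forces the backward maps to be linear over a semiring.
\end{abstract}

\section{Introduction}

\paragraph*{Dialectica and its formulation via lenses}

In P\'edrot's presentation \cite{Ped14,Ped15}, Dialectica assigns to a simple
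type $A$ a type $W(A)$ of witnesses and a type $C(A)$ of counters. A term
$x:A\vdash M:B$ gives a forward map $W(A)\to W(B)$ and a backward map
$W(A)\times C(B)\to\mathcal M[C(A)]$, where $\mathcal M$ is a monad of finite
multisets, as in the Diller--Nahm variant \cite{DN}. Kerjean and P\'edrot
\cite{KP} recognised the backward map as a reverse differential. Barbarossa
\cite{Bar} traces this to the fact that the transformation is a functor into
lenses, which compose by the reverse chain rule. His functor
\cite[Proposition 4.7]{Bar} only needs \emph{Euclidean} lenses, those between
trivial bundles: the counters of a type do not depend on the witness.

\paragraph*{Multisets and the order of evaluation}

Operationally, counters are stacks, and the backward map collects the stacks
against which a Krivine machine runs the variable $x$. P\'edrot pointed out that
the transformation does not follow the \emph{order} of these events
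\cite{Ped14,Ped15}. Reading multisets as lists is no remedy. The clause for an
application $PQ$ adds one block coming from $P$ to one coming from $Q$, whereas
the machine alternates between the two.

A natural way to improve Barbarossa's functor is thus to make it remember more
than multiplicities. Each variety of monoids specifies what to remember about a
sequence of events. The equation $xy=yx$ keeps multiplicities, $xyx=xy$ keeps
the order of first uses, and the empty set of equations keeps everything. There
are continuum many such varieties \cite{JL}.

\paragraph*{This paper}

We work over sets, with lenses whose backward maps take values in the free
algebras of a variety. For multisets, the clauses of Dialectica are those of the
Cartesian closed structure of these lenses. We therefore ask for which varieties
such a structure exists. Our main result is Theorem~\ref{th:main}:
\begin{quote}\em
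Over a variety of monoids, the Euclidean lenses are Cartesian closed if and only
if the variety is commutative. The category of all lenses is Cartesian closed if
and only if the variety is commutative or is the variety of all monoids.
\end{quote}
In this setting, Dialectica can remember all of the order or none of it. The
negative statements also hold for every full subcategory that is closed under
finite products and contains a ground object with one witness and one counter.

In Section~\ref{sec:generic} we reduce Cartesian closure to a question about
terms.

In Section~\ref{sec:linear} we treat trivial bundles for pointed varieties of
any signature. Under a finiteness condition on unary operations, closure forces
the algebras to be semimodules (Theorem~\ref{th:linear}). This complements the
thesis of \cite{Bar}: lenses account for the chain rule, and
$\lambda$-abstraction on trivial bundles accounts for linearity.

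In Section~\ref{sec:order} we construct the ordered Dialectica and prove that it
follows the machine (Theorem~\ref{th:machine}). This repairs P\'edrot's mismatch
at the price of counters that depend on witnesses. A lower bound which does not
assume closure (Proposition~\ref{prop:lower}) shows that no product-preserving
interpretation can do so with the original counters.

In Section~\ref{sec:monoids} we prove the classification, leaving one
calculation to the appendix. Section~\ref{sec:future} lists some questions.

\begin{note}[Related works]
That Diller--Nahm categories are Cartesian closed goes back to de Paiva
\cite{dP} and Hyland \cite{Hyl}. Altenkirch, Levy and Staton \cite{ALS} proved
closure for dependent lenses over the identity monad, and Moss and von Glehn
\cite{MvG} built dependent Dialectica models over further monads. The closest
work is that of Lucatelli Nunes and V\'ak\'ar \cite{NV}, whose
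$\Sigma$-tractability is a general sufficient condition for such exponentials.
Proposition~\ref{prop:exp} is a concrete form of their construction and we do
not claim it as new. Generic terms are an instance of familial representability
\cite{CJ}, and the link between additive monads and semirings is known
\cite{CouJ}. Our contributions are the two classification theorems, the ordered
interpretation with its simulation theorem, and the lower bound. We know of no
earlier version of these.
\end{note}

\begin{note}
Composition is written $f;g$, in diagrammatic order. Varieties are finitary, and
$TX$ is the free algebra on a set $X$. We call its elements terms, and we write
$t[u]$ for the result of a substitution $u$. All our varieties are
\emph{pointed}: $T\emptyset$ has exactly one element, written $0$ in general and
$1$ for monoids. To \emph{delete} a variable is to substitute this constant for
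it. Deletion is a retraction, so we regard $TX$ as a subset of $T(X+Y)$. A
variety is non-trivial if $x\neq0$ in $T\{x\}$.
\end{note}

\section{Lenses and generic terms}\label{sec:generic}

\begin{definition}
An object $A$ of $\Lens_T$ is a set $W_A$ of witnesses, together with a set
$C_A(a)$ of counters for each $a\in W_A$. An arrow $\varphi:A\to B$ consists of
a function $\varphi^1:W_A\to W_B$ and of terms
\[
\varphi^2(a,\pi)\in TC_A(a)\qquad\text{for }a\in W_A,\ \pi\in C_B(\varphi^1a).
\]
The backward part of the identity is $(a,\pi)\mapsto\pi$, and that of
$\varphi;\psi$ is $(a,\pi)\mapsto\psi^2(\varphi^1a,\pi)[\varphi^2(a,-)]$.
An object is \emph{Euclidean} if $C_A(a)$ does not depend on $a$. These objects
form the full subcategory $\ELens_T$.
\end{definition}

Sending $A$ to the bundle $\sum_aTC_A(a)\to W_A$ turns these arrows into lenses
over sets in the sense of \cite[Section 3]{Bar}, and Euclidean objects into
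trivial bundles. Both categories have finite products:
\[
W_{A\times B}=W_A\times W_B,\qquad C_{A\times B}(a,b)=C_A(a)+C_B(b).
\]
We write $\underline X$ for the object with one witness and set of counters $X$.
For finite $X$, these are the finite powers of $\underline{\{*\}}$.

\begin{definition}\label{def:model}
A \emph{model} over $T$ is a full subcategory of $\Lens_T$ which contains
$\underline X$ for all finite $X$, is closed under the products above, and is
Cartesian closed. It is \emph{Euclidean} if all its objects are.
\end{definition}

To curry an arrow, one must split a term into the part that concerns the bound
variable and the part that concerns the context. The next definition expresses
this.

\begin{definition}
For $t\in TY$, let $K_t(X)\subseteq T(X+Y)$ be the set of terms that become $t$
when $X$ is deleted. A \emph{generic term} over $t$ is a finite set $C_t$ with a
term $g_t\in K_t(C_t)$ such that
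\[
(TX)^{C_t}\longrightarrow K_t(X),\qquad u\longmapsto g_t[u]
\]
is a bijection for every finite $X$.
\end{definition}

Since terms have finitely many variables, this map is then a bijection for every
set $X$.

\begin{proposition}\label{prop:exp}
If there is a generic term over every $t\in TY$, for every set $Y$, then
$\Lens_T$ is Cartesian closed. If all the $C_t$ are singletons, so is $\ELens_T$.
\end{proposition}
\begin{proof}
Let the witnesses of $[A\to B]$ be the arrows $\varphi:A\to B$, and put
\begin{equation}\label{eq:exp}
C_{[A\to B]}(\varphi)=
\{(a,\pi,c)\mid a\in W_A,\ \pi\in C_B(\varphi^1a),\ c\in C_{\varphi^2(a,\pi)}\}.
\end{equation}
Define $\ev^1(\varphi,a)=\varphi^1a$ and
$\ev^2((\varphi,a),\pi)=g_{\varphi^2(a,\pi)}[c\mapsto(a,\pi,c)]$.
Given $h:\Gamma\times A\to B$, we solve $(k\times\mathrm{id});\ev=h$ for
$k:\Gamma\to[A\to B]$. Writing $\varphi=k^1\gamma$, the equation says that
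\[
\varphi^1a=h^1(\gamma,a),\qquad
g_{\varphi^2(a,\pi)}[c\mapsto k^2(\gamma,(a,\pi,c))]=h^2((\gamma,a),\pi)
\]
for all $\gamma,a,\pi$. The first condition determines $\varphi^1$. Deleting
$C_\Gamma(\gamma)$ in the second determines $\varphi^2$. By genericity there is
then exactly one solution $k^2$. If the $C_t$ are singletons and $B$ is
Euclidean, \eqref{eq:exp} is the constant family $W_A\times C_B$.
\end{proof}

\begin{remark}\label{rmk:additive}
For semimodules over a semiring, and for any variety of commutative monoids
(written additively), the two deletions give a bijection
$T(X+Y)\cong TX\times TY$. Hence $g_t=c+t$ is generic, with $C_t=\{c\}$. For
multisets, the exponential of Euclidean objects has witnesses
$(W_A\to W_B)\times(W_A\times C_B\to\mathcal M[C_A])$ and counters
$W_A\times C_B$. The resulting interpretation of $\lambda$-terms is the
transformation of \cite[Figure 1]{Bar}, read in sets.
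\end{remark}

\begin{lemma}\label{lm:necessary}
Let $T$ be non-trivial, and let a model over $T$ contain $\underline Y$. Then
there is a generic term over every $t\in TY$. If the model is Euclidean, the set
$C_t$ can be taken to be the same for all $t\in TY$.
\end{lemma}
\begin{proof}
Let $E=[\underline Y\to\underline{\{*\}}]$ in the model. Its evaluation arrow is
a family of terms $g_e\in T(C_E(e)+Y)$, for $e\in W_E$. By fullness, the
universal property at $\underline X$ says that
\[
\sum_{e\in W_E}(TX)^{C_E(e)}\longrightarrow T(X+Y),\qquad(e,u)\longmapsto g_e[u]
\]
is a bijection for finite $X$. For $X=\emptyset$, this identifies $W_E$ with
$TY$ through $e\mapsto g_e[0]$. Deleting $X$ from $g_e[u]$ gives $g_e[0]$, so
the summand indexed by $t$ is mapped bijectively onto $K_t(X)$. Finally,
$T\{x\}$ has at least two elements, so injectivity forces each element of
$C_E(e)$ to occur in every expression for $g_e$. Thus $C_E(e)$ is finite.
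\end{proof}

\section{Trivial bundles and linearity}\label{sec:linear}

The definition of a lens involves no addition. We show that closure creates one.
The unary terms $T\{x\}$ form a monoid under substitution, which is
\emph{Dedekind-finite} if $r(s(x))=x$ implies $s(r(x))=x$. This holds whenever
that monoid is finite or commutative, so in particular for every variety of
monoids or of groups.

\begin{theorem}\label{th:linear}
Let $T$ be the monad of a pointed variety whose monoid of unary terms is
Dedekind-finite. Then $\ELens_T$ is Cartesian closed if and only if $T$ is
isomorphic to the monad of free semimodules over a semiring.
\end{theorem}
\begin{proof}
One direction is Remark~\ref{rmk:additive}. For the other, the trivial variety
corresponds to the zero semiring, so let $T$ be non-trivial. Fix an infinite set
$Y$. Lemma~\ref{lm:necessary} gives generic terms $g_t$, for $t\in TY$, with a
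common finite set $C$.

\emph{One variable suffices.} The term $g_0$ involves only a finite subset $Y_0$
of $Y$, so $K_0(X)\subseteq T(X+Y_0)$. The set $K_0(X)$ is invariant under
permutations of $Y$, so also $K_0(X)\subseteq T(X+Y_1)$ for some $Y_1$ disjoint
from $Y_0$. Deleting $Y_0$ therefore fixes each element of $K_0(X)$ and sends it
into $TX$. Hence $K_0(X)=TX$.

Choose $r\in(T\{x\})^C$ with $g_0[r]=x$. Then $u\mapsto(r_c(u))_c$ is the
inverse of the bijection $(TX)^C\to TX$ given by $g_0$. Putting $p_t(x)=g_t[r]$,
we obtain bijections
\[
TX\longrightarrow K_t(X),\qquad u\longmapsto p_t(u).
\]

\emph{There is an addition.} Fix $y\in Y$, and substitute $p_y(z)$ for $y$ in
$p_y(x)$. Since $p_y(0)=y$, the result lies in $K_y(\{x,z\})$. It is thus
$p_y(x+z)$ for a unique binary term, which we write $x+z$. Deleting $z$, or $x$,
and using injectivity gives $x+0=x$ and $0+z=z$.

\emph{Every term is linear.} For $t\in TY$ we have $x+t\in K_t(\{x\})$, so
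$x+t=p_t(s_t(x))$ for a unary term $s_t$. Let $q_t(x)$ be $p_t(x)$ with $Y$
deleted. Then $q_t(s_t(x))=x$, so $q_t$ is invertible by Dedekind-finiteness.
Deleting $Y$ sends $p_t(u)$ to $q_t(u)$, and is therefore a bijection
$K_t(X)\to TX$.

It follows that a term of $T(X+Y)$ is determined by its images in $TX$ and $TY$.
The same holds with a finite subset in place of $Y$. By induction, two terms are
equal as soon as they agree whenever all variables but one are deleted. This
test shows that $+$ is associative and commutative, that every unary term
distributes over $+$, and that every term in $x_1,\dots,x_n$ is uniquely
$s_1(x_1)+\dots+s_n(x_n)$. So $T\{x\}$ is a semiring under $+$ and substitution,
and $TX$ is the free semimodule on $X$, compatibly with substitution.
\end{proof}

Under these hypotheses, the backward part of a lens at a witness is a matrix
over a semiring. Composition multiplies these matrices and contraction adds
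them, as in reverse differentiation.

\section{Dialectica and order}\label{sec:order}

\paragraph*{The ordered transformation}

Let $T=\List$, the free monoid monad. A word over $X+Y$ that becomes
$t=y_1\cdots y_n$ on deleting $X$ is uniquely of the form
$u_0y_1u_1\cdots y_nu_n$, with words $u_j$ over $X$. So
\[
g_t=c_0\,y_1\,c_1\cdots y_n\,c_n
\]
is generic, with one variable for each of the $n+1$ \emph{gaps} of $t$. By
Proposition~\ref{prop:exp}, $\Lens_\List$ is Cartesian closed. A counter to a
function $\varphi$ is now a triple $(a,\pi,j)$ with
$0\le j\le|\varphi^2(a,\pi)|$. It asks what the function does after the $j$-th
request to its argument and before the next one.

Consider the simply typed $\lambda$-calculus with a ground type $o$, constants
$\tru,\fls:o$, and a conditional $\cond(M,N_\tru,N_\fls)$ at type $o$. Interpret
$o$ by the witnesses $\{\tru,\fls\}$ and a single counter $*$. Interpret the
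conditional by the arrow $o\times o\times o\to o$ whose backward part lists the
test and then the selected branch. For $\Gamma\vdash M:B$ and
$\gamma\in W_\Gamma$ we get
\[
M^\bullet\in W_B,\qquad M^\circ:C_B(M^\bullet)\to\List\,C_\Gamma(\gamma),
\]
where we leave $\gamma$ implicit. Figure~\ref{fig:ordered} spells out the
clauses. As with any interpretation in a Cartesian closed category, they respect
substitution and $\beta\eta$-equality.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{description}
\item[Variable.] $x_i^\bullet=\gamma_i$, and $x_i^\circ(\pi)$ is the one-letter
word $(i,\pi)$.
\item[Abstraction.] Interpret $M$ at $(\gamma,a)$ and write
$M^\circ(\pi)=u_0\rho_1u_1\cdots\rho_nu_n$, where the $\rho_j$ are the letters
belonging to $x$. Then $\varphi=(\lambda x.M)^\bullet$ and
$(\lambda x.M)^\circ$ are given by
\[
\varphi^1a=M^\bullet,\qquad\varphi^2(a,\pi)=\rho_1\cdots\rho_n,\qquad
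(\lambda x.M)^\circ(a,\pi,j)=u_j.
\]
\item[Application.] Let $p=P^\bullet$, $q=Q^\bullet$ and
$p^2(q,\pi)=\rho_1\cdots\rho_n$. Then $(PQ)^\bullet=p^1q$ and
\[
(PQ)^\circ(\pi)=P^\circ(q,\pi,0)\;Q^\circ(\rho_1)\;P^\circ(q,\pi,1)\cdots
Q^\circ(\rho_n)\;P^\circ(q,\pi,n).
\]
\item[Booleans.] A constant is its own witness and gives the empty word. If
$b=M^\bullet$, then $\cond(M,N_\tru,N_\fls)$ has witness $N_b^\bullet$ and word
$M^\circ(*)\,N_b^\circ(*)$.
\end{description}
\end{minipage}}
\caption{The ordered Dialectica.}
\label{fig:ordered}
\end{figure}

\paragraph*{Relating the transformation and the machine}

Fix $\Gamma=x_1:A_1,\dots,x_m:A_m$ and closed terms $U_i:A_i$, and let
$\gamma_i=U_i^\bullet$. We run a term $\Gamma\vdash M:o$ by call-by-name with
$x_i$ bound to $U_i$, and record the stack each time some $x_i$ reaches head
position. This is the Krivine machine in big-step form, with the other closures
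read back as terms. The judgement $M\Downarrow v,\tau$ gives the value $v$ and
the sequence $\tau$ of records:
\[
\frac{v\in\{\tru,\fls\}}{v\Downarrow v,\ \varepsilon}\qquad\qquad
\frac{P\{N/x\}\,\vec Q\Downarrow v,\ \tau}{(\lambda x.P)\,N\,\vec Q\Downarrow v,\ \tau}
\]
\[
\frac{U_i\,\vec Q\Downarrow v,\ \tau}{x_i\,\vec Q\Downarrow v,\ (i,\vec Q)\,\tau}
\qquad\qquad
\frac{M\Downarrow b,\ \tau\qquad N_b\Downarrow v,\ \tau'}
     {\cond(M,N_\tru,N_\fls)\Downarrow v,\ \tau\tau'}
\]
Evaluation is deterministic, and terminates by strong normalisation of
$M\{\vec U/\vec x\}$.

Call the counter $*$ \emph{initial}, and call $(a,\pi,j)$ initial if $j=0$ and
$\pi$ is initial. An initial counter at type $B_1\to\dots\to B_k\to o$ amounts
to a tuple $\vec a$ of $k$ witnesses, just like a counter of the usual
Dialectica. Let $\calls$ be the homomorphism on words over $C_\Gamma(\gamma)$
that sends $(i,\pi)$ to $(i,\vec a)$ if $\pi$ is initial with tuple $\vec a$,
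and erases it otherwise.

\begin{theorem}\label{th:machine}
If $M\Downarrow v,\ (i_1,\vec Q_1)\cdots(i_l,\vec Q_l)$, then $M^\bullet=v$ and
\[
\calls(M^\circ(*))=(i_1,\vec Q_1^{\,\bullet})\cdots(i_l,\vec Q_l^{\,\bullet}).
\]
\end{theorem}
\begin{proof}
By induction on the derivation. The cases of constants and conditionals are
immediate from Figure~\ref{fig:ordered}, and that of a redex follows from
$\beta$-invariance.

Let $M=x_iQ_1\cdots Q_k$. Put $q_j=Q_j^\bullet$, $P_j=x_iQ_1\cdots Q_j$ and
$R_j=U_iQ_1\cdots Q_j$. Since $\gamma_i=U_i^\bullet$, we have
$P_j^\bullet=R_j^\bullet$ for all $j$. For a counter $\pi$ to this witness, let
$\ell_j(\pi)$ be the letter $(i,q_1,\dots,q_j,\vec a)$ if $\pi$ is initial with
tuple $\vec a$, and the empty word otherwise. We claim that
\[
\calls(P_j^\circ(\pi))=\ell_j(\pi)\ \calls(R_j^\circ(\pi)).
\]
For $j=0$ this holds because $U_i$ is closed, so that $U_i^\circ(\pi)$ is empty.
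For the step, expand $P_{j+1}^\circ(\pi)$ and $R_{j+1}^\circ(\pi)$ by the
application clause. The witnesses agree, so both expansions have the same
factors $Q_{j+1}^\circ(\rho_r)$. After applying $\calls$, the remaining factors
differ by the prefixes $\ell_j(q_{j+1},\pi,r)$. These are empty for $r>0$. For
$r=0$, which is the leftmost factor, the prefix is $\ell_{j+1}(\pi)$. This
proves the claim.

Now take $j=k$ and $\pi=*$, and apply the induction hypothesis to $R_k$.
\end{proof}

The same induction over multisets gives the multiset of the same stacks, read
through the usual witnesses. That is P\'edrot's simulation result
\cite{Ped14,Ped15}.

\paragraph*{Are the new counters needed?}

One could hope to keep the types of \cite[Figure 1]{Bar} and change only the
clauses for terms. The following bound excludes this, even for interpretations
that do not send arrow types to exponentials.

\begin{proposition}\label{prop:lower}
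Let $L$ be a functor to $\Lens_\List$ from the category of contexts and
substitutions of our calculus modulo $\beta$. Suppose that $L$ preserves the
chosen finite products, and agrees with Figure~\ref{fig:ordered} on $o$ and on
the terms of type $o$ in contexts of ground variables. Then for every $n$, some
witness of $L(o\to o)$ has at least $n+1$ counters. In particular, if
$L(o\to o)$ is Euclidean then its set of counters is infinite.
\end{proposition}
\begin{proof}
Write $P\triangleright Q$ for $\cond(P,Q,Q)$, associating to the right, and let
\[
M_n=\lambda y.\;x_0\triangleright y\triangleright x_1\triangleright\dots
\triangleright y\triangleright x_n .
\]
Give all variables the witness $\tru$, and name their counters after them. Then
$L(M_n)$ provides a witness $\varphi$ of $L(o\to o)$ and, for each counter $c$
to $\varphi$, a word $u_c$ over $\{x_0,\dots,x_n\}$. The term $M_n\,y$ is the
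composite of $M_n\times\mathrm{id}_o$ with application. Its word
$x_0yx_1\cdots yx_n$ is therefore a product of letters $y$ and of words $u_c$.
Each $x_i$ is a maximal factor without $y$, so it equals some $u_c$.
\end{proof}

The usual Dialectica has two counters at type $o\to o$. The ordered one gives
$M_n^\bullet$ exactly $2(n+1)$, which meets the bound up to the number of ground
witnesses.

\section{Lenses and varieties of monoids}\label{sec:monoids}

We now show that there is nothing between Remark~\ref{rmk:additive} and
Figure~\ref{fig:ordered}.

\begin{theorem}\label{th:main}
Let $T$ be the monad of a variety $\V$ of monoids.
\begin{enumerate}
\item There is a model over $T$ if and only if $\V$ is commutative or is the
variety of all monoids. In these cases $\Lens_T$ itself is Cartesian closed.
\item There is a Euclidean model over $T$ if and only if $\V$ is commutative. In
this case $\ELens_T$ itself is Cartesian closed.
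\end{enumerate}
\end{theorem}

The existence statements have already been proved. For the next four lemmas,
\emph{we assume that $\V$ is not commutative and has a generic term over every
$t\in TY$ with $Y$ finite}. Equations between words are understood in $\V$. We
write $g_y$ and $C_y$ for the generic term over $y\in T\{y\}$ and its set of
variables.

\begin{lemma}\label{lm:two}
$|C_y|\ge2$.
\end{lemma}
\begin{proof}
Otherwise $g_y$ is a word $g(c,y)$, in which $c$ occurs $l\ge0$ times. Both $xy$
and $yx$ lie in $K_y(\{x\})$, so $xy=g(x^m,y)$ and $yx=g(x^n,y)$ for some $m,n$.
Deleting $y$ gives $x=x^{ml}=x^{nl}$. Hence $x^m=x^{mnl}=x^n$, and so $xy=yx$.
\end{proof}

A variety is \emph{completely regular} if it satisfies $x^{N+1}=x$ for some
$N\ge1$. Examples are the varieties of idempotent monoids and of groups of
finite exponent. The next lemma is proved in the appendix.

\begin{lemma}\label{lm:cr}
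$\V$ is not completely regular.
\end{lemma}

In particular $\V$ satisfies neither $x^m=x$ with $m\ne1$ nor $x^m=1$ with
$m\neq0$. By deleting all variables but one from an identity, we obtain:
\begin{itemize}
\item[(L)] If a variable occurs at most once on one side of an identity of $\V$,
then it occurs equally often on the other side.
\end{itemize}
A word is an \emph{isoterm} if it is equal in $\V$ to no other word. By (L), the
empty word and the word $y$ are isoterms.

\begin{lemma}\label{lm:gaps}
If $w$ is an isoterm, then $g_w$ is obtained from $w$ by inserting at most one
letter of $C_w$ in each gap, each letter being used exactly once.
\end{lemma}
\begin{proof}
Let $w=y_1\cdots y_n$. As $w$ is an isoterm, any word for $g_w$ has the form
$v_0y_1v_1\cdots y_nv_n$, with words $v_i$ over $C_w$. Let
$h=x_0y_1x_1\cdots y_nx_n$, with fresh distinct $x_i$, and write $h=g_w[u]$.
Substituting $v_i$ for $x_i$ turns $h$ into $g_w$. By injectivity, it turns
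$u_c$ into $c$. So each word $u_c$ contains some $x_i$. That letter occurs once
in $h$, so by (L) the letter $c$ occurs at most once in $g_w$. It occurs at
least once by injectivity. Finally, if two letters of $C_w$ were adjacent,
substituting $(x,1)$ or $(1,x)$ for them would give the same result, against
injectivity.
\end{proof}

By Lemmas~\ref{lm:two} and~\ref{lm:gaps}, $g_y=c\,y\,c'$. Its injectivity is a
cancellation law:
\begin{itemize}
\item[(C)] If $p\,y\,q=p'\,y\,q'$ and the variable $y$ does not occur in
$p,q,p',q'$, then $p=p'$ and $q=q'$.
\end{itemize}

\begin{lemma}\label{lm:free}
$\V$ is the variety of all monoids.
\end{lemma}
\begin{proof}
Suppose that $\V$ identifies two distinct words $v,v'$, and choose them with the
least number $m$ of variables. By (L), every word in fewer than $m$ variables is
an isoterm.

\begin{description}
\item[Case $m=1$.] The monoid $T\{y\}$ is finite, so $e=y^N$ is idempotent for
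some $N\ge1$. By (L), $e\ne1$. Take $n>|C_e|$ and write
\[
e\,x_1\,e\,x_2\cdots e\,x_n\,e=g_e[u].
\]
By (L), each $x_i$ occurs exactly once on the right. As $n>|C_e|$, some word
$u_c$ used there has at least two letters. So the right-hand side has a factor
$x_ix_j$ with $i\ne j$. Deleting the other $x$'s, we find that
$y^a\,x_ix_j\,y^b$, for some $a,b$, equals $e\,x_i\,e\,x_j\,e$ or
$e\,x_j\,e\,x_i\,e$. In the first case, (C) at $x_i$ gives $x_jy^b=e\,x_j\,e$,
and then (C) at $x_j$ gives $1=e$, which is false. In the second case, (C) at
$x_i$ gives $y^a=e\,x_j\,e$, against (L).

\item[Case $m\ge2$.] Let $x$ be a variable of $v$. By minimality, deleting $x$
from $v$ and from $v'$ gives the same word $w$, which is an isoterm. We claim
that $g_w$ has a letter in every gap. Suppose not, and let $w$ be the
concatenation of $p$ and $q$, cut at an empty gap. Write $pxq=g_w[u]$ with $u$
valued in $T\{x\}$. By (L), the right-hand side is a word $p'xq'$, where $x$
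lies in another gap of $w$. Then (C) identifies the distinct words $p$ and $p'$,
which have fewer than $m$ variables. This proves the claim.

Consequently $v=g_w[c\mapsto x^{i_c}]$ and $v'=g_w[c\mapsto x^{j_c}]$, where
$i_c$ and $j_c$ count the occurrences of $x$ in the gap of $c$. Injectivity
gives $x^{i_c}=x^{j_c}$. Powers of $x$ are isoterms, so $i_c=j_c$ for all $c$.
Thus $v$ and $v'$ are the same word, a contradiction.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\V$ is not commutative and has a model. By
Lemma~\ref{lm:necessary}, the assumption of the four lemmas holds, so $\V$ is
the variety of all monoids. For $Y=\{y\}$, Lemma~\ref{lm:gaps} applied to the
empty word gives $|C_1|\le1$, while $|C_y|\ge2$. This holds for any choice of
generic terms, so by Lemma~\ref{lm:necessary} the model is not Euclidean.
\end{proof}

\begin{remark}
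Part 2 needs the finite ground object of Definition~\ref{def:model}. If a ground
type has a constant infinite set of counters, then \eqref{eq:exp} shows
inductively that all fibres of the ordered interpretation at a given type have
the same cardinality. Its bundles can then be trivialised by choosing a
bijection at each witness. This is consistent with Proposition~\ref{prop:lower}.
\end{remark}

\section{Future work questions}\label{sec:future}

Our classification uses both $\beta$ and $\eta$, the equality adopted in
\cite{Bar}. Which varieties appear if only $\beta$ is required? For $xyx=xy$,
every element of $K_t(X)$ is obtained by filling the gaps of $t$, and only
uniqueness fails. Since this variety records first uses, it may be the right
place to make precise the resemblance with sequential algorithms noted in
\cite{Bar}.

We have defined the ordered interpretation in sets. Its clauses use only lists,
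Booleans, and dependent sums and products. Is there an intensional target
calculus in which $\beta$ is preserved definitionally?

Finally, Theorem~\ref{th:linear} allows any signature, whereas
Theorem~\ref{th:main} is about monoids. We do not know a structural description
of all the pointed varieties that have generic terms.

\begin{thebibliography}{99}

\bibitem{ALS} T.~Altenkirch, P.~Levy and S.~Staton. Higher-order containers.
In \emph{Computability in Europe}, 2010.

\bibitem{Bar} D.~Barbarossa. An excursion into Dialectica and Differentiation.
arXiv:2410.22494.

\bibitem{CJ} A.~Carboni and P.~Johnstone. Connected limits, familial
representability and Artin glueing. \emph{Math. Structures Comput. Sci.} 5, 1995.

\bibitem{CouJ} D.~Coumans and B.~Jacobs. Scalars, monads, and categories. In
\emph{Quantum Physics and Linguistics}, Oxford University Press, 2013.

\bibitem{dP} V.~de Paiva. \emph{The Dialectica categories}. Technical Report 213,
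University of Cambridge Computer Laboratory, 1991.

\bibitem{DN} J.~Diller and W.~Nahm. Eine Variante zur Dialectica-Interpretation
der Heyting-Arithmetik endlicher Typen. \emph{Arch. Math. Logik
Grundlagenforsch.} 16, 1974.

\bibitem{Hyl} J.~M.~E. Hyland. Proof theory in the abstract. \emph{Ann. Pure
Appl. Logic} 114, 2002.

\bibitem{JL} M.~Jackson and E.~W.~H. Lee. Monoid varieties with extreme
properties. \emph{Trans. Amer. Math. Soc.} 370, 2018.

\bibitem{KP} M.~Kerjean and P.-M. P\'edrot. $\partial$ is for Dialectica. In
\emph{LICS}, 2024.

\bibitem{Levi} F.~W. Levi. Groups in which the commutator operation satisfies
certain algebraic conditions. \emph{J. Indian Math. Soc.} 6, 1942.

\bibitem{NV} F.~Lucatelli Nunes and M.~V\'ak\'ar. Monoidal closure of
Grothendieck constructions via $\Sigma$-tractable monoidal structures and
Dialectica formulas. arXiv preprint, 2024.

\bibitem{MvG} S.~Moss and T.~von Glehn. Dialectica models of type theory. In
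\emph{LICS}, 2018.

\bibitem{Ped14} P.-M. P\'edrot. A functional functional interpretation. In
\emph{CSL-LICS}, 2014.

\bibitem{Ped15} P.-M. P\'edrot. \emph{A Materialist Dialectica}. PhD thesis,
Universit\'e Paris Diderot, 2015.

\end{thebibliography}

\appendix

\section{Appendix: the completely regular case}

\begin{proof}[Proof of Lemma~\ref{lm:cr}]
We begin with a consequence of genericity:
\begin{itemize}
\item[(D)] If $w(x,1,y)=w'(x,1,y)$ and $w(1,z,y)=w'(1,z,y)$, then
$w(x,x,y)=w'(x,x,y)$.
\end{itemize}
Indeed, $w$ and $w'$ lie over the same $t\in T\{y\}$, so $w=g_t[u]$ and
$w'=g_t[u']$. Injectivity gives $u_c(x,1)=u'_c(x,1)$ and $u_c(1,z)=u'_c(1,z)$.
Since $u_c(x,x)=u_c(x,1)\,u_c(1,x)$, and likewise for $u'_c$, (D) follows.

Now suppose that $\V$ satisfies $x^{N+1}=x$ with $N\ge1$. Put $e=y^N$ and
$\bar y=y^{2N-1}$. The positive powers of $y$ form a group with unit $e$, in
which $\bar y$ is the inverse of $y$. Apply (D) to the pair $exeze$, $exze$, and
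to the pair $(yx\bar y)(eze)$, $(eze)(yx\bar y)$. We obtain the identities
\begin{equation}\label{eq:ids}
exexe=ex^2e,\qquad\qquad(yx\bar y)(exe)=(exe)(yx\bar y).
\end{equation}

\paragraph*{Case $x^N=1$.}
Then $\V$ consists of groups, and by \eqref{eq:ids} every element commutes with
all its conjugates. Levi's theorem \cite{Levi} states that such a group is
nilpotent of class at most $3$. Let $d_n$ be the cardinality of the free group
of $\V$ on $n$ generators. Its three lower central factors are abelian, have
exponent dividing $N$, and are generated by at most $n$, $n^2$ and $n^3$
elements. Hence $d_n\le N^{n+n^2+n^3}$. On the other hand, for $|X|=n$,
Lemma~\ref{lm:two} gives
\[
d_{n+1}\ge|K_y(X)|=d_n^{|C_y|}\ge d_n^2 .
\]
As $d_1\ge2$, we get $d_n\ge2^{2^{n-1}}$, a contradiction for large $n$.

\paragraph*{Case $x^N\ne1$.}
We compute in $M=T\{x,y\}$, with the idempotent $a=x^N\neq1$. Let
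\[
K=\{\,w(a,y)\mid w(z,y)\in K_y(\{z\})\,\}.
\]
Every power of $a$ is $1$ or $a$, so $K=\{g_y[u]\mid u\in\{1,a\}^{C_y}\}$. By
injectivity and Lemma~\ref{lm:two}, $|K|$ is a power of $2$ and is at least $4$.
We show that $|K|\le5$ and $|K|\ne4$.

By \eqref{eq:ids}, $f=eae$ is idempotent. We first prove that $fy=yf$. The map
$s\mapsto ys\bar y$ is an automorphism of the monoid $eMe$, and its $N$-th power
is the identity. Let $f_0=f,f_1,f_2,\dots$ be the successive images of $f$. They
are idempotent, and $f_0$ commutes with $f_1=ya\bar y$ by \eqref{eq:ids}. We have
\[
fy=(fy)^{N+1}=f_0f_1\cdots f_N\,y^{N+1},
\]
so $f_0=f_0f_1\cdots f_N$ on multiplying by $\bar y$. It follows that
$f_1f_0=f_0f_1=f_0$. That is, $f_0\le f_1$ in the usual partial order on
idempotents. Applying the automorphism gives
$f_0\le f_1\le\dots\le f_N=f_0$. So $f_1=f_0$, which means $yf=fy$.

Next, $ae=(ae)^{N+1}=af^N=af$, and symmetrically $ea=fa$. Hence
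\[
a\,fy=ay,\qquad fy\,a=ya,\qquad a\,fy\,a=aya.
\]
In a word in $a$ and $y$, a block of $a$'s lying between two $y$'s can be
replaced by $f$, which is idempotent and commutes with $y$. So every element of
$K$ is $a^i\,y\,a^j$ or $a^i\,fy\,a^j$ with $i,j\in\{0,1\}$. By the equations
above, $K$ consists of $y$ and the elements
\[
s_{\lambda\rho}=\lambda\,fy\,\rho,\qquad\lambda,\rho\in\{e,a\}.
\]
Thus $|K|\le5$. Deleting $y$ sends $y$ to $1$ and every $s_{\lambda\rho}$ to
$a$, so $y$ differs from all four.

Since $ef=fe=eaf=fae=f$ and $fy=yf$, we have
$\lambda's_{\lambda\rho}=s_{\lambda'\rho}$ and
$s_{\lambda\rho}\rho'=s_{\lambda\rho'}$ for all $\lambda',\rho'\in\{e,a\}$.
Suppose that two of the $s_{\lambda\rho}$ with different first indices coincide.
Multiplying on the right gives $s_{e\rho}=s_{a\rho}$ for both values of $\rho$,
so $|K|\le3$. The same holds for different second indices, by multiplying on the
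left. Hence $|K|=5$ or $|K|\le3$, a contradiction.
\end{proof}

\end{document}
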